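# Wide masters or large subproblems: limits of decomposition for two-stage stochastic mixed-integer programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decomposition methods for stochastic mixed-integer programs aim to keep both the master program and the subproblems small. We determine how far this is possible when the cuts are linear and the master's additional variables are linear functions of the second-stage decisions. Consider $n$ binary first-stage variables and a polynomial number $S$ of scenarios, and fix $\gamma<1$. We give instances, with one binary variable per scenario, on which any such method with $M\le\exp(n^\gamma)$ cuts obeys a dichotomy. To certify a gap $\varepsilon$ between $\sqrt{n/S}$ and a small constant, it needs either $\Omega(S/\log M)$ master variables or subproblems containing $\Omega(n^\gamma/\varepsilon^2)$ scenarios. Conversely, $O(S/\log M)$ variables suffice when $M\ge S^2$, and so do subproblems with $O(n/\varepsilon^2)$ scenarios. If subproblems contain one scenario each, as in the methods of Sen and Sherali, a master with $k$ additional variables certifies a bound of only $O((k+1)\log(MS)/S)$, although the optimal value is close to $1/2$.

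**Key words.** Stochastic Programming – Decomposition – Cut Aggregation – Lower Bounds – Mixed-Integer Programming

## 1. Introduction

This paper takes up a choice posed by Sen and Sherali [2006], who gave two decomposition methods for stochastic mixed-integer programming (SMIP) with binary first-stage variables. Their D-BAC method keeps second-stage variables in the master program, which therefore grows with the number of scenarios. Their $D^2$-BAC method adds only one variable to the first stage. They prove its finite convergence and recommend it when scenarios are numerous. In both methods, each subproblem contains one scenario.

Many intermediate designs are available. The master may carry a cost variable for each scenario (Birge and Louveaux [1988]) or for each cluster of scenarios (Trukhanov, Ntaimo, and Schaefer [2010]). It may carry averaged decisions (Song and Luedtke [2015]) or the decisions of selected scenarios (Crainic et al. [2021]). Subproblems may contain groups of scenarios (Sandıkçı, Kong, and Schaefer [2013]). One might hope that some combination keeps the master narrow, the subproblems small, and the number of cuts moderate.

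We show that no such combination exists in the worst case. We allow the master $k$ arbitrary linear functions of the second-stage decisions, and these may change during the run. We allow $M$ linear cuts in total, each a sum of inequalities that are valid for groups of at most $b$ scenarios. First-stage integrality is enforced exactly, and no charge is made for finding cuts or solving masters. For fixed $\gamma<1$, a number of scenarios $S$ polynomial in $n$, and $M\le\exp(n^\gamma)$, we obtain the following.

- On a single instance, certifying a small gap $\varepsilon\ge\sqrt{n/S}$ requires $k=\Omega(S/\log M)$ or $b=\Omega(n^\gamma/\varepsilon^2)$ (Proposition 6).
- Suppose that $b$ is unrestricted and $M\ge S^2$. For recourse functions with values in $[0,1]$ and a sufficiently large fixed number of pieces, approximating the expectation within a small $\varepsilon$ at every binary point takes $k=\Theta(\min\{S,n/\varepsilon^2\}/\log M)$ in the worst case (Proposition 7). Thus sampling followed by clustering is optimal up to a constant factor.
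- When $b=1$, the certified bound is $O((k+1)\log(MS)/S)$, against an optimal value within $\sqrt{n/S}$ of $1/2$. This holds even if the master also aggregates the product variables of the first-level reformulation-linearization technique (Proposition 8).

The closest lower bounds known to us rest on counting. Jeroslow [1975] and Kaibel and Weltge [2015] prove exponential bounds for formulations without additional variables. Conforti, Di Summa, and Faenza [2020] bound the number of additional variables by noting that a projection has at most $(M+1)^{k+1}$ facets. Their variables are unrestricted. However, $2^n$ cuts are always exact at binary points, so in our setting this argument cannot pass $k\approx n/\log_2M$. Our bounds exceed any fixed power of $n$ when $S$ is a large enough polynomial. Results on extension complexity, including those of Pelleriti and Pokutta [2026], bound the number of rows instead. They do not apply here, since our instances have exact masters of polynomial size.

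Several ideas are borrowed. Showing that a stored sum can serve many queries only for a few of its terms is the method of semigroup range searching (Chazelle [1989]). Gaining a square root of the degree by optimizing one block of variables is as in Barak et al. [2015]. Our use of expansion follows Sipser and Spielman [1996], and one tail estimate follows Impagliazzo and Kabanets [2010].

Section 2 sets up the model and the upper bounds, and Section 3 proves the lower bounds.

## 2. Master programs with aggregated second-stage variables

Consider the problem

$$v^*=\min_{x\in\{0,1\}^n}\ c^\top x+F(x),\qquad F(x)=E[f(x,\tilde\omega)],\tag{1}$$

where $\tilde\omega$ has $S$ outcomes and

$$f(x,\omega)=\min\{g^\top y\mid Wy\ge r(\omega)-T(\omega)x,\ y\ge0,\ y_j\text{ binary},\ j\in J_2\}.$$

We assume that this minimum is attained for every binary $x$. Equation numbers prefixed by SS refer to Sen and Sherali [2006].

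### 2.1. Aggregates, cuts, and schemes

Let $y$ collect the second-stage decisions $y(\omega)$ of all scenarios. An *aggregate* is any linear function of $y$. A *master* has the binary variables $x$, a variable $\eta$ standing for $E[g^\top y(\tilde\omega)]$, and variables $w_1,\dots,w_k$ standing for aggregates. It may impose integrality on a variable $w_i$ that is a copy of a single integer second-stage variable. All its other constraints, including bounds on $w$ and $\eta$, are linear inequalities, which we call *cuts*.

Substituting the meanings of $w$ and $\eta$ turns a cut into an inequality in $(x,y)$, and we identify the cut with that inequality. An inequality is *valid* if it holds whenever $x$ is binary and all second-stage decisions are optimal for $x$. A cut has *order $b$* if it is a finite sum of valid inequalities, each involving only $x$ and the decisions of at most $b$ scenarios. Thus $b$ measures the size of the subproblems behind the cut. Every valid cut has order $S$.

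A *$(k,M,b)$-scheme* is a finite family of masters, each with at most $k$ aggregates, that together use at most $M\ge2$ distinct cuts, all of order $b$. The masters met during one run of an algorithm are an example.

For binary $x$, take the infimum of $\eta$ in each master with $x$ fixed, and let $L(x)$ be the largest of these values. By validity, $L\le F$. We associate three quantities with the scheme:

- its *bound* $v=\min_x\{c^\top x+L(x)\}$;
- its *gap* $v^*-v$;
- its *error* $\max_x\{F(x)-L(x)\}$, which bounds the gap for all cost vectors $c$ at once.

**Remark 1.** The cuts (SS-21.k) of $D^2$-BAC have order one, whichever trees and multipliers produce them. So do the scenario cuts (SS-11) and (SS-15) of D-BAC, and the Lagrangian cuts of Zou, Ahmed, and Sun [2019]. The cut (SS-14) has order one when its lower bound $\ell$ holds in each scenario.

**Remark 2.** Branching on first-stage variables with local cuts is also covered. An inequality that is valid at a node becomes globally valid after adding a large multiple of the number of violated fixings. This changes neither its value at the node nor the scenarios it involves.

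### 2.2. Three ways to obtain a good bound

The following constructions are standard. Part (a) is the sampling bound of Mak, Morton, and Wood [1999], part (b) is clustered multi-cut, and part (c) adds the sample average approximation of Kleywegt, Shapiro, and Homem-de-Mello [2002].

**Proposition 1.** *Suppose that, on binary points, each $f(\cdot,\omega)$ takes values in $[0,1]$ and is the maximum of at most $R$ affine functions. Let $b,h$ be positive integers and let $\varepsilon>0$.*

*(a) With no aggregates, one cut of order $b$ gives a gap of at most $\sqrt{n/(2b)}$.*

*(b) With $k=\lceil S/h\rceil$ aggregates, $kR^h+1$ cuts of order one give error zero.*

*(c) Let $s=\lceil2(n+1)/\varepsilon^2\rceil$. With $k=\lceil s/h\rceil$ aggregates, $kR^h+1$ valid cuts give error at most $\varepsilon$.*

*Proof.* (a) Draw $b$ independent scenarios. Let $\hat F$ be their average recourse function, and let $\hat v=\min_x\{c^\top x+\hat F(x)\}$. The statement that $c^\top x$ plus the sample's average second-stage cost is at least $\hat v$ is a valid inequality involving at most $b$ scenarios. Averaging over samples gives the cut $c^\top x+\eta\ge E[\hat v]$. By Hoeffding's lemma and the sub-Gaussian maximal inequality,

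$$v^*-E[\hat v]\le E\max_x\{F(x)-\hat F(x)\}\le\sqrt{(n\ln2)/(2b)}.$$

(b) Divide the scenarios into $k$ clusters of size at most $h$, and let $w_i$ be the probability-weighted cost of cluster $i$. Its optimal value is the maximum of at most $R^h$ affine functions, and each gives a cut of order one. Add the cut $\eta\ge\sum_iw_i$.

(c) Since $2^{n+1}\exp(-s\varepsilon^2/2)<1$, Hoeffding's inequality yields a sample of size $s$ with $|F-\hat F|\le\varepsilon/2$ at all binary points. Apply (b) to this sample, replacing the last cut by $\eta\ge\sum_iw_i-\varepsilon/2$. □

### 2.3. An illustration

Take two equally likely scenarios with optimal costs $y_1=|x_1-x_2|$ and $y_2=|x_1+x_2-1|$, and let $c=0$. Then $F=1/2$ at all four binary points, so the cut $\eta\ge1/2$, which has order two, closes the gap.

An affine function bounded above by either cost at the binary points has mean at most zero over those points. A master without aggregates therefore needs two cuts of order one to certify a positive bound. The cuts $\eta\ge1/2-x_2$ and $\eta\ge x_2-1/2$ suffice.

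An aggregated cut is tight only where its choices for all scenarios are right at the same time. We now show that, on suitable instances, $M$ cuts let each cut be right for only about $\log M$ scenarios at a typical point.

## 3. Lower bounds for stochastic mixed-integer programming

### 3.1. The instances

Let $d\ge8$ be a multiple of 4, and let $m,\Delta$ be positive integers. Put

$$n=dm,\qquad S=\Delta m,\qquad t=\left\lfloor\frac{m}{16\,(4S)^{4/d}}\right\rfloor,\tag{2}$$

and assume $t\ge1$. Divide the first-stage indices into blocks $I_1,\dots,I_d$ of size $m$. The $S$ scenarios are equally likely. Each is specified by a set $A_\omega$ of indices and a bit $\beta_\omega$, and we write

$$y_\omega(x)=\Big(\beta_\omega+\sum_{i\in A_\omega}x_i\Big)\bmod2.$$

Let $P_\omega$ be the set of binary patterns on $A_\omega$ for which this value is one. For $\pi\in P_\omega$, let

$$D_\pi(x)=\sum_{i\in A_\omega:\,\pi_i=0}x_i+\sum_{i\in A_\omega:\,\pi_i=1}(1-x_i).$$

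We take $c=0$ and

$$f(x,\omega)=\min\{y\mid 2y\ge1-D_\pi(x)\ \ \forall\pi\in P_\omega,\ \ y\text{ binary}\}.\tag{3}$$

The recourse matrix is fixed, and a tree with two leaves solves each subproblem. At binary $x$, the unique optimal solution is $y_\omega(x)$, which is the maximum of $0$ and the functions $1-D_\pi(x)$. Hence Proposition 1 applies with $R=2^d$.

**Proposition 2.** *The sets and bits can be chosen so that:*

*(a) each $A_\omega$ has one index in each block, and each index lies in exactly $\Delta$ sets;*

*(b) the sets of any $s\le t$ scenarios cover at least $3ds/4$ indices;*

*(c) $|F(x)-1/2|\le\sqrt{n/S}$ for every binary $x$.*

*Proof.* Independently for each block, choose a uniformly random $\Delta$-to-one map from the scenarios to the block. This gives (a).

Fix $s\le t$ scenarios and reveal their $ds$ indices one at a time. Suppose that $j$ earlier draws in the current block occupy $u$ indices. The next draw repeats one of them with probability $(u\Delta-j)/(S-j)\le u/m\le t/m$. The probability of at least $ds/4$ repetitions is therefore at most $2^{ds}(t/m)^{ds/4}\le(4S)^{-s}$. Summing over all choices of scenarios, (b) fails with probability at most $1/3$.

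Finally, choose the bits independently and uniformly. By Hoeffding's inequality, (c) fails with probability at most $2^{n+1}e^{-2n}<1$. □

Fix such a choice for the rest of this section. We say that a set $J$ of indices *crowds* scenario $\omega$ if $|A_\omega\cap J|\ge d/2$. Put

$$\Lambda=\min\{\Delta,\lceil b/t\rceil\}.$$

**Proposition 3.** *(a) If $4|J|/d<t$, then $J$ crowds at most $4|J|/d$ scenarios.*

*(b) Let $x$ be a uniformly random binary vector, and let $z_i=1-2x_i$. For each block $I_l$, the signs $\xi_\omega=\prod_{i\in A_\omega\setminus I_l}z_i$ are uniform and $t$-wise independent.*

*(c) Given at most $b$ scenarios, none crowded by $J$, one can assign to each of them $d/4$ indices of $A_\omega\setminus J$ so that no index is assigned more than $\Lambda$ times.*

*Proof.* (a) Otherwise, take $s=\lfloor4|J|/d\rfloor+1\le t$ crowded scenarios. They cover at most $|J|+ds/2<3ds/4$ indices, contradicting Proposition 2(b).

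(b) Any $s$ scenarios, with $1\le s\le t$, have $(d-1)s$ incidences outside $I_l$. These cover at least $(3d/4-1)s>(d-1)s/2$ indices, so some index occurs exactly once. The product of the $s$ signs therefore has mean zero, which proves the claim.

(c) Divide the scenarios into at most $\lceil b/t\rceil$ classes of size at most $t$. Any $s$ scenarios of a class cover at least $ds/4$ indices outside $J$. By Hall's theorem, the members of a class can be assigned disjoint sets of $d/4$ indices. An index is then assigned at most once per class, and it lies in only $\Delta$ sets. □

The next result is the only place where the width of the master enters. Fix a binary $x$ and a vector $\hat y\in\mathbb R^S$. For a set $H$ of scenarios, let $y^H$ agree with $y(x)$ on $H$ and with $\hat y$ elsewhere. We say that $H_0$ *protects* a cut if the cut holds at $(x,y^H)$ for every $H\supseteq H_0$.

**Proposition 4.** *Suppose that every cut of a $(k,M,b)$-scheme is protected by a set of at most $p$ scenarios, where $p\ge1$. Then there is a set $H$ with $|H|\le(k+1)p$ such that*

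$$L(x)\le\frac1S\sum_\omega y^H_\omega.$$

*Proof.* Take a master attaining $L(x)$. Fix $x$, and fix the master's integer aggregates, say $k'$ of them, at their values in $y(x)$. What remains is a feasible LP in at most $k-k'+1$ variables, with value at least $L(x)$. If it is unbounded, there is nothing to prove.

Otherwise, a basic optimal dual solution identifies at most $k-k'+1$ cuts that alone give the same value. Let $H$ consist of their protecting sets and the scenarios of the fixed aggregates. The values of $w$ and $\eta$ computed from $y^H$ satisfy these cuts and the fixings, which proves the result. □

### 3.2. Cuts of arbitrary order

**Proposition 5.** *Let $\rho=\lceil39\ln(2dM)\rceil$, and suppose that $8\rho<t$. For every $(k,M,b)$-scheme for (3), at least half of the binary points satisfy*

$$F(x)-L(x)\ \ge\ \frac1{320\sqrt\Lambda}\left(1-\frac{8\rho(k+1)}S\right).\tag{4}$$

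*Proof.* Let $x$ be uniformly random. Consider one cut $\sum_jq_j(x,y)\ge0$, where each $q_j\ge0$ is valid and involves at most $b$ scenarios. Let $c_{j\omega}$ be the coefficient of $y_\omega$ in $q_j$. Put $Q_j(x)=q_j(x,y(x))\ge0$, and let $Q=\sum_jQ_j$ be the slack of the cut. Define

$$\sigma_{ij}=\frac12\Big(\sum_{\omega:\,i\in A_\omega}c_{j\omega}^2\Big)^{1/2},\qquad\sigma_i=\sum_j\sigma_{ij}.$$

Let $J$ consist of the $2\rho$ indices with the largest $\sigma_i$ in each block, and let $H_0$ be the set of scenarios crowded by $J$. Proposition 3(a) gives $|H_0|\le8\rho$. We show that $Q(x)$ is usually large compared with the coefficients outside $H_0$.

*Step 1: optimizing one block.* Fix a block $I_l$. We have $y_\omega(x)=(1\pm\prod_{i\in A_\omega}z_i)/2$, and $A_\omega$ meets $I_l$ once. Hence

$$Q_j=Q_j^0+\sum_{i\in I_l}z_iX_{ij},\qquad X_{ij}=\alpha_{ij}+\sum_{\omega:\,i\in A_\omega}\pm\frac{c_{j\omega}}2\,\xi_\omega,$$

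where the $\alpha_{ij}$ are constants, and neither $Q_j^0$ nor $X_{ij}$ depends on the variables in $I_l$. The function $Q_j$ remains nonnegative when we reverse every $z_i$ with $z_iX_{ij}>0$. Therefore $Q_j\ge2\sum_{i\in I_l}\max\{z_iX_{ij},0\}$.

Among pairs $(i,j)$ with $i\in I_l$ and $\sigma_{ij}>0$, call a pair *active* if $z_iX_{ij}\ge\sigma_{ij}/2$. Then

$$Q(x)\ge\sum_{(i,j)\text{ active}}\sigma_{ij}.\tag{5}$$

*Step 2: a product bound.* We claim that any $\nu\le\rho$ pairs with distinct first indices are all inactive with probability at most $0.9^\nu$.

Condition on the variables outside $I_l$. The $\nu$ events become independent. A pair is then inactive with probability at most

$$B_{ij}=\frac12+\frac{72}{121}\Big(1-\frac{X_{ij}^2}{3V_{ij}}\Big)^2,\qquad\text{where }V_{ij}=\alpha_{ij}^2+\sigma_{ij}^2.$$

Indeed, the probability is $1/2$ when $|X_{ij}|\ge\sigma_{ij}/2$, and otherwise $B_{ij}\ge1$.

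The product of the $\nu$ functions $B_{ij}$ is a polynomial of degree at most $4\nu\le t$ in the signs $\xi_\omega$. By Proposition 3(b), its mean may be computed as if these signs were independent. Distinct indices of $I_l$ belong to disjoint sets of scenarios, so the mean factors. Since $E[X_{ij}^2]=V_{ij}$ and $E[X_{ij}^4]\le3V_{ij}^2$, we obtain

$$E[B_{ij}]\le\frac12+\frac{72}{121}\cdot\frac23<0.9,$$

which proves the claim.

*Step 3: a tail bound.* We claim that

$$Q(x)\ge\frac1{40}\sum_{i\in I_l\setminus J}\sigma_i\tag{6}$$

fails with probability at most $e^{-\rho/39}$.

Let $\theta$ be the smallest $\sigma_i$ over $i\in I_l\cap J$. If $\theta=0$, then (6) is trivial. Otherwise, give the pair $(i,j)$ the weight $\sigma_{ij}\min\{1,\theta/\sigma_i\}$. The pairs with a given first index have total weight at most $\theta$, and all pairs together have weight

$$U=2\rho\theta+\sum_{i\in I_l\setminus J}\sigma_i.$$

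Let $\phi(x)$ be the fraction of this weight carried by inactive pairs.

Draw $\rho$ pairs in proportion to their weights, independently of each other and of $x$. Let $\nu$ be the number of distinct first indices drawn. Each draw has a new first index with conditional probability at least $1/2$. By Step 2,

$$E[\phi(x)^\rho]=\Pr[\text{all drawn pairs are inactive}]\le E[0.9^\nu]\le0.95^\rho.$$

Markov's inequality gives $\Pr[\phi>39/40]\le(38/39)^\rho\le e^{-\rho/39}$. Outside this event, (5) gives $Q\ge U/40$, and hence (6).

*Step 4: protection.* By the choice of $\rho$, at least half of the points $x$ satisfy (6) for all $d$ blocks and all cuts. Fix such a point, and put $\delta=1/(320\sqrt\Lambda)$.

For each $j$, apply Proposition 3(c) to the scenarios of $q_j$ outside $H_0$. By the Cauchy–Schwarz inequality, $2\sqrt\Lambda\,\sigma_{ij}$ is at least the sum of $|c_{j\omega}|$ over the scenarios to which $i$ is assigned. Averaging (6) over the blocks therefore yields

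$$Q(x)\ \ge\ \frac1{40d}\sum_j\sum_{i\notin J}\sigma_{ij}\ \ge\ \delta\sum_j\sum_{\omega\notin H_0}|c_{j\omega}|.$$

Thus $H_0$ protects the cut for the vector $\hat y_\omega=y_\omega(x)-\delta$. This vector is the same for all cuts, so Proposition 4 with $p=8\rho$ gives (4). □

We can now state the dichotomy.

**Proposition 6.** *Let $\rho$ be as in Proposition 5, with $8\rho<t$, and let $\sqrt{n/S}\le\varepsilon\le1/4000$. If a $(k,M,b)$-scheme for (3) has gap at most $\varepsilon$, then*

$$k+1>\frac S{16\rho}\qquad\text{or}\qquad b\ge\frac t{(3000\,\varepsilon)^2}.$$

*Proof.* Suppose that the first alternative fails. By (4), some $x$ satisfies $L(x)\le F(x)-1/(640\sqrt\Lambda)$. Proposition 2(c) gives $F(x)\le v^*+2\varepsilon$, while $L(x)\ge v\ge v^*-\varepsilon$. Hence $\Lambda\ge(1920\,\varepsilon)^{-2}>4$. It follows that $b/t>\Lambda-1\ge\Lambda/2$, which gives the second alternative. □

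**Remark 3.** Fix $a\ge1$ and $0<\gamma<1$, and fix an admissible $d>4a/(1-\gamma)$. For $S\le n^a$, (2) shows that $t/n^\gamma\to\infty$. For large $n$, the condition $8\rho<t$ then holds for all $M\le\exp(n^\gamma)$, and the alternatives imply $k=\Omega(S/\log M)$ or $b=\Omega(n^\gamma/\varepsilon^2)$.

Each resource suffices alone at nearly these levels. When $M\ge S^2$, Proposition 1(b) with $h=\lfloor\ln M/(3\ln R)\rfloor$ closes the gap with $b=1$ and $k=O(S/\log M)$. Proposition 1(a) attains gap $\varepsilon$ with $k=0$ and $b=O(n/\varepsilon^2)$.

If instead $d$ is the least multiple of 4 above $4\log_2(4S)$, then (3) still has polynomial size and $t=\Omega(n/\log S)$. The threshold for $b$ is then sharp within a factor $O(\log S)$.

When the order is unrestricted, the single cut $c^\top x+\eta\ge v^*$ closes the gap. The meaningful question then concerns the error.

**Proposition 7.** *Fix $a,\gamma,d$ as in Remark 3. Let $n$ be a sufficiently large multiple of $d$, and let*

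$$n\le S\le n^a,\qquad S^2\le M\le\exp(n^\gamma),\qquad0<\varepsilon\le1/640.$$

*Consider all problems (1) with at most $S$ scenarios that satisfy the hypothesis of Proposition 1 with $R=2^d$. Let $k^*$ be the least $k$ for which each of them has a $(k,M,S)$-scheme with error at most $\varepsilon$. Then*

$$k^*=\Theta\!\left(\frac{\min\{S,\ n/\varepsilon^2\}}{\log M}\right),$$

*with constants depending only on $a,\gamma,d$.*

*Proof.* For the upper bound, use whichever of Proposition 1(b) and (c) has fewer aggregates, with $h=\lfloor\ln M/(3\ln R)\rfloor$. The number of cuts is at most $SM^{1/3}+1\le M$.

For the lower bound, use (3) with

$$\Delta=\min\{\lfloor S/m\rfloor,\lfloor(640\,\varepsilon)^{-2}\rfloor\}$$

and $S'=\Delta m$ scenarios. Then $1/(320\sqrt\Lambda)\ge2\varepsilon$, so (4) forces $k+1\ge S'/(16\rho)$. Finally, $S'=\Theta(\min\{S,n/\varepsilon^2\})$, $\rho=\Theta(\log M)$, and $S'/\rho\to\infty$. □

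### 3.3. Cuts from individual scenarios

For cuts of order one, almost the entire optimal value remains uncertified. This is so even in a larger model.

Call a scheme *bilinear* if its aggregates, and the valid inequalities summed in its cuts, may also contain the products $x_iy_\omega$ linearly. These are the products that the first level of the technique of Sherali and Adams [1990] forms between the two stages. They are also the variables of the formulation of Balas [1979] for the disjunction $y_\omega=0$ or $y_\omega=1$. The proof of Proposition 4 applies without change, because it fixes $x$.

**Proposition 8.** *Let $\tau=\lceil72\,d\ln(2MS)\rceil$, and suppose that $4\tau\le t$. For every bilinear $(k,M,1)$-scheme for (3), at least half of the binary points satisfy $L(x)\le24\tau(k+1)/S$. In particular,*

$$v\le\frac{24\,\tau(k+1)}S,\qquad\text{whereas}\qquad v^*\ge\frac12-\sqrt{\frac nS}.$$

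*Proof.* Each cut can be written as

$$\sum_\omega\big[(1-y_\omega)\,a_\omega(x)+y_\omega\,a'_\omega(x)\big]\ge0,\tag{7}$$

with affine functions $a_\omega$ and $a'_\omega$. At binary points, $a_\omega\ge0$ where $y_\omega(x)=0$, and $a'_\omega\ge0$ where $y_\omega(x)=1$.

By the description of the parity polytope in Jeroslow [1975], the convex hull of the binary points with $y_\omega(x)=0$ is

$$\{x\in[0,1]^n\mid D_\pi(x)\ge1\ \ \forall\pi\in P_\omega\}.$$

Farkas' lemma then gives a number $\mu_\omega\ge0$ and a probability vector $(\lambda_{\omega\pi})_{\pi\in P_\omega}$ such that

$$a_\omega(x)\ge\mu_\omega\sum_\pi\lambda_{\omega\pi}(D_\pi(x)-1)\qquad\text{on }[0,1]^n.$$

Define $\psi(0)=-1$, $\psi(D)=2$ for odd $D\ge3$, and $\psi(D)=0$ otherwise. Put

$$Z_\omega(x)=\sum_\pi\lambda_{\omega\pi}\psi(D_\pi(x))\in[-1,2].$$

Since $\psi(D)\le D-1$, the term of (7) for scenario $\omega$ is at least $\mu_\omega Z_\omega(x)$ when $y_\omega=0$. When $y_\omega=y_\omega(x)$, it is at least $\mu_\omega\max\{Z_\omega(x),0\}$. To see this, note that the term is nonnegative by validity, and that $y_\omega(x)=1$ makes every $D_\pi(x)$ even, so that $Z_\omega(x)\le0$.

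Number the scenarios so that $\mu_1\ge\dots\ge\mu_S$. We claim that, for uniformly random $x$ and $24\tau\le s\le S$,

$$\Pr\Big[\sum_{\omega\le s}Z_\omega(x)<0\Big]\le e^{-\tau/(72d)}.\tag{8}$$

Let $n_i$ count the sets among $A_1,\dots,A_s$ that contain $i$, and let $J=\{i\mid n_i>s/\tau\}$. Then $|J|<d\tau$, so $J$ crowds at most $4\tau$ scenarios by Proposition 3(a). Condition on the variables in $J$.

An uncrowded scenario has some number $u\ge5$ of free variables. Each $D_\pi$ is then odd with probability $1/2$, equal to one with probability at most $u2^{-u}$, and zero with probability at most $2^{-u}$. The conditional mean of $Z_\omega$ is therefore at least $1-(2u+1)2^{-u}>1/2$. Hence the sum in (8) has conditional mean at least

$$(s-4\tau)/2-4\tau\ \ge\ s/4.$$

Changing a free variable $x_i$ changes the sum by at most $3n_i$, and $\sum_{i\notin J}(3n_i)^2\le9ds^2/\tau$. The bounded differences inequality (McDiarmid [1989]) bounds the probability of falling $\zeta$ below the mean by $\exp(-2\zeta^2/\sum_{i\notin J}(3n_i)^2)$. Taking $\zeta=s/4$ proves (8).

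By the choice of $\tau$, at least half of the points $x$ avoid the events in (8) for all cuts and all $s$. Fix such a point, and take $\hat y=0$. For a given cut, let $H_0$ consist of the scenarios numbered at most $24\tau$. Put $\bar Z_\omega=\max\{Z_\omega,0\}$ on $H_0$ and $\bar Z_\omega=Z_\omega$ elsewhere. All initial partial sums of $\bar Z$ are nonnegative.

For every $H\supseteq H_0$, the left side of (7) at $y^H$ is at least

$$\sum_\omega\mu_\omega\bar Z_\omega=\sum_{s=1}^S(\mu_s-\mu_{s+1})\sum_{\omega\le s}\bar Z_\omega\ \ge\ 0,$$

where $\mu_{S+1}=0$. Thus $H_0$ protects the cut. Proposition 4 now gives $L(x)\le|H|/S\le24\tau(k+1)/S$. □

### 3.4. An illustration with D-BAC and $D^2$-BAC

Take $S=n^{10}$, $\gamma=0.9$, and $d$ as in Remark 3. The optimal value tends to $1/2$. A master that keeps one variable for each scenario, as D-BAC does, can be made exact with $O(S)$ cuts by Proposition 1(b).

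Now allow the master $n^9$ additional variables, chosen as arbitrary bilinear aggregates and revised at will. Proposition 8 shows that after $\exp(n^{0.9})$ cuts derived scenario by scenario, the bound is still $O(n^{-0.1})$. This includes $D^2$-BAC as the case $k=0$, and it holds whether the subproblems are solved partially or exactly.

## 4. Conclusions

For linear cuts and linearly aggregated variables, the growth of the D-BAC master with the number of scenarios cannot be designed away. Within the ranges studied here, $M$ cuts from individual scenarios reduce the required width by a factor of order $\log M$, and by no more. Grouping scenarios does not change this order until the groups approach the size at which sampling alone gives the desired accuracy.

These are worst-case results, and the instances are obtained by a random choice. The proofs use only the optimal second-stage solutions, so they also hold for continuous recourse: replace $2y$ by $y$ in (3) and require only $y\ge0$.

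The results do not cover nonconvex cuts, integrality restrictions on sums of second-stage variables, or auxiliary variables that are arbitrary functions of $x$. We also leave open whether Propositions 5–7 extend to bilinear schemes.
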